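\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{On the worst deformations for sliced Volterra distances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the known deformation bounds for the sliced Volterra (or Cram\'er) $p$-distances, $1\le p<\infty$, can be improved for $L^q$ functions supported on a ball. A lower bound is obtained by translating the indicator function of an ellipsoid. We prove that no function of the same norm, under any deformation of the same size, does worse by more than a universal constant factor. The constant does not depend on the dimension, the exponents, the size of the deformation, or the measure on the slicing directions. For $1<q\le p$ and small deformations, we then find the best robustness achievable with $m$ slices in dimension $d\ge2$, up to constants depending only on $p$ and $q$. The method also gives, up to a universal constant, the $L^q\to L^p$ norm on a ball of the Radon transform with an arbitrary measure on the directions.
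\end{abstract}

\section{Introduction}

A metric for comparing signals or images should change little when its inputs are slightly deformed. For the Wasserstein distances the worst case is easy to describe: moving each point by at most $\epsilon$ costs at most $\epsilon$, and translating any density costs exactly the length of the translation. Translations are extremal for sliced Wasserstein distances too; see \cite{mickelin} for the sharp constant in three dimensions.

Leeb \cite{leeb2021} showed that the sliced Volterra distances $\SV_{p,\eta}$ are also robust to deformations. These distances compare the indefinite integrals of one-dimensional projections in $L^p$, and average over directions drawn from a probability measure $\eta$. Unlike Wasserstein distances, they are defined for signed functions. If $F_\Phi$ is obtained from $F$ by moving each point at most $\epsilon$, then Theorem 4.4 of \cite{leeb2021} gives, for every $\eta$,
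\begin{align}
\label{eq:known}
\SV_{p,\eta}(F,F_\Phi)\le\min\left\{C\epsilon\|F\|_{L^p},\ \epsilon^{1/p}\|F\|_{L^1}\right\},
\end{align}
where $C$ depends on $p$, the dimension $d$, and the diameter of the supports. The later paper \cite{leeb2025} replaces the first term by $2^{1-1/p}\epsilon\|F\|_{M^p_\eta}$, where the \emph{mean mixed norm} $\|F\|_{M^p_\eta}$ is the $L^p$ norm of the Radon transform of $|F|$. It also gives versions in terms of an averaged displacement.

The right side of \eqref{eq:known} is the same for a single projection as for the average over all projections. One may ask how much is gained by averaging, how many directions are needed, and whether a well-chosen non-rigid deformation can destroy the gain. To address these questions we study the worst case
\begin{align*}
\omega_{p,q,\eta}(\epsilon)=\sup\SV_{p,\eta}(F,F_\Phi),
\end{align*}
taken over all $F$ supported on the ball of volume one with $\|F\|_{L^q}\le1$, and over all deformations of size at most $\epsilon$.

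Our main result, Theorem \ref{thm:main}, says that for $1\le p<\infty$ and $1\le q\le\infty$ this supremum is attained, up to a universal constant, by \emph{translating the indicator function of an ellipsoid}. One constant serves for all $d$, $p$, $q$, $\epsilon$ and $\eta$. Thus a proposed improvement of \eqref{eq:known} in terms of an $L^q$ norm is true, up to this constant, exactly when it is true for translated ellipsoids.

We then optimize over $\eta$. Suppose $1<q\le p<\infty$, $d\ge2$ and $0<\epsilon\le1/2$, and let $q'$ be the conjugate exponent of $q$. Theorem \ref{thm:slices} shows that the smallest value of $\omega_{p,q,\eta}(\epsilon)$ achievable with $m$ directions is
\begin{align}
\label{eq:theta}
\Theta_{d,m}(\epsilon)=\frac{\epsilon}{\sqrt{\min\{d,m\}}}
+\epsilon^{1/p+1/q'}\left(m^{-1/p}+\epsilon^{(d-1)\min\{1/p,\,1/q'\}}\right),
\end{align}
up to constants depending only on $p$ and $q$. Interpolating the two bounds in \eqref{eq:known} gives the rate $\epsilon^{1/p+1/q'}$, which is the case $m=1$. In particular, for $q<p$, a bound linear in $\epsilon$ requires on the order of $\epsilon^{1-p/q}$ slices. In any fixed dimension, that many suffice whenever a linear bound is possible at all.

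The closest earlier work, apart from \cite{leeb2021,leeb2025}, concerns the Radon transform. For uniform $\eta$, its mapping properties were determined by Oberlin and Stein \cite{oberlinstein}; Yi \cite{yi} recently treated Frostman measures as inputs. Oberlin \cite{oberlin} considered Frostman measures $\eta$ in the plane, and obtained mixed norm estimates that are sharp up to endpoints. Gressman \cite{gressman} proved, for a wide class of Radon-like operators with continuous weights, that testing on Knapp-type examples characterizes boundedness on a scaling line, which in our notation is $q'=dp'$. He also obtained local estimates off that line. His constants depend on the dimension and the exponents. For the hyperplane transform on a ball, Theorem \ref{thm:radon} extends the characterization to all $q$, all finite $p$, and all measures $\eta$, with universal constants.

Like Gressman's, our proof attaches an ellipsoid to each point and applies H\"older's inequality, an approach that goes back to Guth's notion of visibility \cite{guth}. We choose the ellipsoid by maximizing a determinant, as in Lewis's lemma \cite{lewis}. Relations between such ellipsoids, visibility, and integrals of wedge products appear in \cite{ball,bcm,bl}. We need a form of this relation for ellipsoids confined to a ball, with no loss in the dimension, and prove one in Lemma \ref{lem:ellipsoid}. A further argument is needed for deformations, because an estimate that passes through the mean mixed norm loses both the direction of the displacement and the smoothing at scale $\epsilon$. The difficulty is that the displacement may vary arbitrarily from point to point. We remove this dependence by shifting a Gaussian measure, a device familiar from the proof of the dual Sudakov inequality \cite[Section 3.3]{lt}.

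The rest of the paper is organized as follows.
\begin{enumerate}
\item Section \ref{sec:prelim} fixes notation and records some elementary facts.
\item Section \ref{sec:modulus} defines the deformation modulus and proves the lower bound given by translated ellipsoids.
\item Section \ref{sec:worst} states the matching upper bound, and related results on the Radon transform, linear bounds, and rotations.
\item Section \ref{sec:slices} states the results on the best choice of $m$ slices.
\item Sections \ref{sec:proofs_worst} and \ref{sec:proofs_slices} contain the proofs for Sections \ref{sec:worst} and \ref{sec:slices}.
\item Section \ref{sec:conclusion} summarizes the results and lists some open questions.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Throughout, $1\le p<\infty$ and $1\le q\le\infty$, with conjugate exponents $p'$ and $q'$, and $\eta$ is a Borel probability measure on the unit sphere $\Sph\subset\R^d$. Norms in $L^p(\eta)$ are always taken in the variable $u$. We write $|x|$ for the Euclidean norm, and $|u_1\wedge\dots\wedge u_j|$ for the $j$-dimensional volume of the parallelepiped spanned by $u_1,\dots,u_j$.

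We denote by $\BB$ the open ball of \emph{volume one} centered at the origin, and by $R$ its radius. We denote by $\calS$ the set of symmetric $d\times d$ matrices with all eigenvalues in $(0,1]$. The sets $S\BB$, $S\in\calS$, are the centered ellipsoids contained in $\BB$.

\subsection{Push-forwards and $\epsilon$-deformations}

We follow the conventions of \cite{leeb2021}. Let $F$ be integrable and vanish outside an open set $A\subset\BB$. Let $\Psi:A\to\R^d$ be a diffeomorphism onto its image, with inverse $\Phi$, and suppose $|\Psi(x)-x|\le\epsilon$ for all $x\in A$. The push-forward of $F$ by $\Psi$, namely
\begin{align*}
F_\Phi(x)=F(\Phi(x))|\det\nabla\Phi(x)|\quad\text{on }\Psi(A),
\end{align*}
and zero elsewhere, is called an \emph{$\epsilon$-deformation} of $F$.

\subsection{Tomographic projections and sliced Volterra distances}

For $u\in\Sph$, the projection $(\calP_uF)(t)$ is the integral of $F$ over the hyperplane $\la x,u\ra=t$. With $\V$ denoting indefinite integration, $(\V\calP_uF)(t)$ is the integral of $F$ over the half-space $\la x,u\ra\le t$. For compactly supported $F$ and $G$ with equal integrals, the \emph{sliced Volterra distance} is
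\begin{align*}
\SV_{p,\eta}(F,G)=\left(\int_{\Sph}\int_\R|\V\calP_u(F-G)(t)|^p\,dt\,d\eta(u)\right)^{1/p}.
\end{align*}
The mean mixed norm of \cite{leeb2025} is
\begin{align*}
\|F\|_{M^p_\eta}=\left(\int_{\Sph}\int_\R(\calP_u|F|)(t)^p\,dt\,d\eta(u)\right)^{1/p}.
\end{align*}

\subsection{The ball of volume one}

The following standard facts explain our normalization.

\begin{lem}
\label{lem:ball}
If $X$ is uniformly distributed on $\BB$, then $\Prob\{|X_1|\le1/2\}\ge2/3$. For $1\le j\le d$, every affine section of $\BB$ of codimension $j$ has $(d-j)$-dimensional volume at most $4^j$.
\end{lem}

\begin{proof}
The ball minimizes $\int|x|^2dx$ among sets of volume one. Comparison with a cube gives $\EE X_1^2\le1/12$, and the first claim follows from Chebyshev's inequality.

Let $\kappa_n$ be the volume of the ball of radius one in $\R^n$. Restricting the integral to $|t|\le n^{-1/2}$, we get
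\begin{align*}
\frac{\kappa_n}{\kappa_{n-1}}=\int_{-1}^1(1-t^2)^{(n-1)/2}dt\ge\frac2{\sqrt{en}}.
\end{align*}
Also $(2\pi R^2/d)^{d/2}\ge\int_\BB e^{-d|x|^2/2R^2}dx\ge e^{-d/2}$, so $R^2\ge d/(2\pi e)$. A section therefore has volume at most $\kappa_{d-j}R^{d-j}=\kappa_{d-j}/(\kappa_dR^j)\le(e\sqrt{\pi/2})^j\le4^j$.
\end{proof}

\subsection{Random signs}

\begin{lem}
\label{lem:signs}
Let $e_1,\dots,e_k$ be an orthonormal basis of a subspace $V$, and let $v=\epsilon k^{-1/2}\sum_i\pm e_i$ with independent fair signs. If the projection of $u\in\Sph$ onto $V$ has squared length at least $3/4$, then
\begin{align*}
\Prob\left\{|\la u,v\ra|\ge\frac{\epsilon}{2\sqrt k}\right\}\ge\frac17.
\end{align*}
\end{lem}

\begin{proof}
The variable $Y=\la u,v\ra^2$ satisfies $\EE Y\ge3\epsilon^2/(4k)$ and $\EE Y^2\le3(\EE Y)^2$. By the Paley--Zygmund inequality, $\Prob\{Y\ge\EE Y/3\}\ge4/27$.
\end{proof}

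\section{The deformation modulus}
\label{sec:modulus}

\subsection{Definition}

The \emph{deformation modulus} of $\SV_{p,\eta}$ on $L^q$ is
\begin{align*}
\omega_{p,q,\eta}(\epsilon)=\sup\left\{\SV_{p,\eta}(F,F_\Phi):F\in L^q(\BB),\ \|F\|_{L^q}\le1,\ F_\Phi\text{ an $\epsilon$-deformation of }F\right\}.
\end{align*}
The function $F$ may take both signs. Other balls reduce to $\BB$ by scaling: on a ball of volume $\lambda^d$, the corresponding supremum is $\lambda^{1/p+d/q'}\omega_{p,q,\eta}(\epsilon/\lambda)$.

\subsection{Translated ellipsoids}

For $h\ge0$ and $\sigma>0$, let
\begin{align*}
\rho(h,\sigma)=\frac{h}{\max\{h,\sigma\}^{1/p'}}=\min\left\{h^{1/p},\ h\sigma^{-1/p'}\right\}.
\end{align*}
This is the order of the Volterra distance between a unit-mass bump of width $\sigma$ and its shift by $h$. As a function of $h$, it is increasing and concave, and vanishes at $0$. Hence it is subadditive in $h$, and $\rho(ch,\sigma)\le c\rho(h,\sigma)$ for $c\ge1$. Define
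\begin{align}
\label{eq:T}
\Lambda_\epsilon(S)=\sup_{|v|\le\epsilon}\big\|\rho(|\la u,v\ra|,|Su|)\big\|_{L^p(\eta)},
\qquad
T_{p,q,\eta}(\epsilon)=\sup_{S\in\calS}\,(\det S)^{1/q'}\Lambda_\epsilon(S).
\end{align}
Let $F_S=\one_{S\BB}/\det S$ be the uniform probability density on $S\BB$, so that $\|F_S\|_{L^q}=(\det S)^{-1/q'}$.

\begin{prop}
\label{prop:lower}
For all $S\in\calS$ and $v\in\R^d$,
\begin{align*}
\SV_{p,\eta}\big(F_S,F_S(\cdot-v)\big)\ge\frac13\big\|\rho(|\la u,v\ra|,|Su|)\big\|_{L^p(\eta)}.
\end{align*}
Consequently, $\omega_{p,q,\eta}(\epsilon)\ge T_{p,q,\eta}(\epsilon)/3$.
\end{prop}

\begin{proof}
Fix $u$, and let $\sigma=|Su|$ and $h=|\la u,v\ra|$. Then $\calP_uF_S$ is the density of $\sigma X_1$, with $X$ as in Lemma \ref{lem:ball}. The function $w=|\V\calP_u(F_S-F_S(\cdot-v))|$, evaluated at $t$, is the probability that $t$ lies between $\sigma X_1$ and $\sigma X_1+\la u,v\ra$. By Lemma \ref{lem:ball}, there is an interval of length $\sigma+h$ on which $w$ has integral at least $2h/3$. H\"older's inequality gives $\|w\|_{L^p}\ge\frac23h(\sigma+h)^{-1/p'}\ge\rho(h,\sigma)/3$. Now take the norm in $L^p(\eta)$.
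\end{proof}

\section{Worst-case deformations}
\label{sec:worst}

The main theorem states that the examples of Proposition \ref{prop:lower} are the only obstruction to robustness.

\begin{thm}
\label{thm:main}
There is a universal constant $C_0$ such that for all $d\ge1$, $1\le p<\infty$, $1\le q\le\infty$, $\epsilon>0$, and all probability measures $\eta$ on $\Sph$,
\begin{align*}
\frac13\,T_{p,q,\eta}(\epsilon)\le\omega_{p,q,\eta}(\epsilon)\le C_0\,T_{p,q,\eta}(\epsilon).
\end{align*}
\end{thm}

The proof, in Section \ref{proof:main}, gives $C_0=3\cdot10^4$. We have not tried to optimize this value.

\begin{rmk}
The upper bound is proved for push-forwards by arbitrary Borel maps with displacement at most $\epsilon$. The lower bound uses only translations of non-negative functions. So one gains at most a universal factor by assuming that $F\ge0$, that $\|F_\Phi\|_{L^q}\le1$ as well, or that the deformation is smooth, volume-preserving, or rigid.
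\end{rmk}

\begin{rmk}
Since $\eta$ is arbitrary, the theorem covers tomographic projections. As observed in \cite{leeb2025}, a sliced distance between the projections of $F$ and $F_\Phi$ onto a subspace equals $\SV_{p,\eta}(F,F_\Phi)$ for a measure $\eta$ carried by that subspace.
\end{rmk}

\subsection{The mean mixed norm and linear bounds}

Define
\begin{align*}
K_{p,q,\eta}=\sup_{S\in\calS}\,(\det S)^{1/q'}\left(\int_{\Sph}|Su|^{1-p}\,d\eta(u)\right)^{1/p},
\end{align*}
which may be infinite.

\begin{thm}
\label{thm:radon}
For all $d\ge1$, $1\le p<\infty$, $1\le q\le\infty$, and all probability measures $\eta$ on $\Sph$,
\begin{align*}
\frac23\,K_{p,q,\eta}\le\sup_{0\ne F\in L^q(\BB)}\frac{\|F\|_{M^p_\eta}}{\|F\|_{L^q}}\le120\,K_{p,q,\eta}.
\end{align*}
\end{thm}

We say that $\eta$ \emph{admits a linear bound on $L^q$} if $\sup_{\epsilon>0}\omega_{p,q,\eta}(\epsilon)/\epsilon<\infty$. Every $\eta$ does so when $q\ge p$ \cite{leeb2021,leeb2025}. The next result says when the exponent can be lowered.

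\begin{cor}
\label{cor:linear}
A measure $\eta$ admits a linear bound on $L^q$ if and only if $K_{p,q,\eta}<\infty$. If $d\ge2$, $1<q<p<\infty$ and $q'\le2p'$, this holds if and only if there is a constant $C$ such that
\begin{align}
\label{eq:frostman}
\eta\{u:|u-u_0|\le r\}\le Cr^{p/q-1}\quad\text{for all }u_0\in\Sph\text{ and }r>0.
\end{align}
\end{cor}

\subsection{Rotations in the plane}

Theorem 4.5 of \cite{leeb2021} gives a separate bound for rotations of a disc. In the worst case, rotations turn out to be as harmful as general deformations, whatever the slicing measure.

\begin{thm}
\label{thm:rotation}
Let $d=2$ and $0<\delta\le1$, and let $F_\delta$ denote the rotation of $F$ by the angle $\delta$ about the origin. For all $1\le p<\infty$, $1\le q\le\infty$ and $\eta$,
\begin{align*}
\frac1{64}\,T_{p,q,\eta}(\delta)\le\sup_{0\ne F\in L^q(\BB)}\frac{\SV_{p,\eta}(F,F_\delta)}{\|F\|_{L^q}}\le C_0\,T_{p,q,\eta}(\delta).
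\end{align*}
\end{thm}

\section{Optimal slicing measures}
\label{sec:slices}

In computations, $\eta$ has finite support. This section describes the best robustness available with a given number of slices. Recall $\Theta_{d,m}$ from \eqref{eq:theta}; we allow $m=\infty$, with $m^{-1/p}=0$.

\begin{thm}
\label{thm:slices}
Let $1<q\le p<\infty$. There are constants $c,C>0$, depending only on $p$ and $q$, such that the following hold for all $d\ge2$ and $m\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(a)] If $\eta$ is supported on at most $m$ points (no restriction when $m=\infty$), then $\omega_{p,q,\eta}(\epsilon)\ge c\,\Theta_{d,m}(\epsilon)$ for all $0<\epsilon\le1/2$.
\item[(b)] There is a measure $\eta_m$ with $\omega_{p,q,\eta_m}(\epsilon)\le C\,\Theta_{d,m}(\epsilon)$ for all $0<\epsilon\le1/2$. For finite $m$ it gives equal weight to $m$ directions, and $\eta_\infty$ is the uniform measure on $\Sph$.
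\end{enumerate}
\end{thm}

\begin{rmk}
\label{rmk:separated}
If $C$ is allowed to depend on $d$, the proof shows that (b) holds for any $m$ directions at mutual distances at least $(4m)^{-1/(d-1)}$. In particular, equispaced directions in the plane are optimal up to a constant.
\end{rmk}

\begin{cor}
\label{cor:number}
Fix $d\ge2$ and $1<q<p<\infty$. Some measure $\eta$ admits a linear bound on $L^q$ if and only if
\begin{align}
\label{eq:range}
q\ge\max\left\{\frac pd,\ \frac{dp}{dp-p+1}\right\}.
\end{align}
In that case, on the order of $\epsilon^{1-p/q}$ directions are necessary and sufficient to achieve $\omega_{p,q,\eta}(\epsilon)=O(\epsilon)$ as $\epsilon\to0$.
\end{cor}

\begin{rmk}
The range \eqref{eq:range} is the local Oberlin--Stein range, and the linear bound for uniform $\eta$ in a fixed dimension can also be deduced by combining \cite{oberlinstein} with \cite{leeb2025}. For example, when $d=p=2$, the $L^2$ norm in \eqref{eq:known} can be replaced by the $L^{4/3}$ norm. Corollary \ref{cor:number} says that no slicing measure allows a smaller exponent, and that the improvement costs about $\epsilon^{-1/2}$ slices.
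\end{rmk}

\begin{rmk}
When $d$ is large in terms of $p$ and $q$, the modulus of the uniform measure has order $\epsilon/\sqrt d$ for $\epsilon\le1/2$. The number of directions needed to match it has order $\max\{d,\,d^{p/2}\epsilon^{1-p/q}\}$. The factor $1/\sqrt d$ is not visible in the mean mixed norm, since $K_{p,q,\eta}\ge1$ for every $\eta$.
\end{rmk}

\section{Proofs from Section \ref{sec:worst}}
\label{sec:proofs_worst}

Theorems \ref{thm:main} and \ref{thm:radon} both rest on two lemmas. For a measure $\mu$ on $\Sph$, let $Q_0(\mu)=1$ and
\begin{align*}
Q_j(\mu)=\int\!\cdots\!\int|u_1\wedge\dots\wedge u_j|\,d\mu(u_1)\cdots d\mu(u_j),
\qquad
W(\mu)=\sum_{j=0}^de^{2j}Q_j(\mu).
\end{align*}
Note that $W(\mu)\ge1$, and that $\mu$ is finite whenever $W(\mu)$ is. The first lemma finds an ellipsoid that is thin in the directions charged by $\mu$, and whose volume is controlled by $W(\mu)$.

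\begin{lem}
\label{lem:ellipsoid}
For every finite measure $\mu$ on $\Sph$ there is an $S\in\calS$ such that, with $k=\operatorname{rank}(I-S)$,
\begin{align*}
\int|Su|\,d\mu(u)\le1\qquad\text{and}\qquad\frac{e^k}{\det S}\le W(\mu).
\end{align*}
\end{lem}

\begin{proof}
Let $S$ maximize $\log\det S$ over $\calS$, subject to $\int|Su|\,d\mu\le1$. This is a convex problem, and small multiples of $I$ satisfy the constraint strictly. So a maximizer exists by compactness, and there is a Lagrange multiplier $\lambda\ge0$ such that $\lambda\int|Su|\,d\mu=\lambda$ and $S$ maximizes
\begin{align*}
B\mapsto\log|\det B|-\lambda\int|Bu|\,d\mu(u)
\end{align*}
over $\calS$. This function is unchanged when $B$ is replaced by $(B^TB)^{1/2}$. Hence $S$ also maximizes it over all invertible $B$ of operator norm at most $1$.

Write $w(u)=Su/|Su|$, and define the positive semidefinite matrix
\begin{align*}
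H=\lambda\int(Su)\,w(u)^T\,d\mu(u),
\end{align*}
whose trace is $\lambda$. For a unit vector $y$, take $B=(I+tyy^T)S$. The derivative of the function at $t=0$ is $1-\la Hy,y\ra$. Small negative $t$ is always admissible, so all eigenvalues of $H$ are at most $1$. If $y$ is an eigenvector of $S$ with eigenvalue less than $1$, then small positive $t$ is admissible too, so $\la Hy,y\ra=1$ and $Hy=y$.

Let $V$ be the span of these eigenvectors, and $s_1,\dots,s_k$ the corresponding eigenvalues. On $V$ we have $H=I$. On $V^\perp$ we have $S=I$, and $H$ has eigenvalues $\alpha_i\in[0,1]$ with sum $\lambda-k$. In particular, $\lambda\ge k$. Since $1+e^2\alpha\ge e^{2\alpha}$ for $0\le\alpha\le1$,
\begin{align}
\label{eq:det_lower}
\det(I+e^2S^{-1}H)=\prod_{i=1}^k\left(1+\frac{e^2}{s_i}\right)\prod_i(1+e^2\alpha_i)\ge\frac{e^{2\lambda}}{\det S}.
\end{align}
On the other hand, $S^{-1}H=\lambda\int u\,w(u)^Td\mu(u)$. Expanding the determinant in principal minors and applying the Cauchy--Binet formula gives
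\begin{align*}
\det(I+e^2S^{-1}H)=\sum_{j=0}^d\frac{(e^2\lambda)^j}{j!}\int\la u_1\wedge\dots\wedge u_j,\ w(u_1)\wedge\dots\wedge w(u_j)\ra\,d\mu^{\otimes j}.
\end{align*}
The $w(u_i)$ are unit vectors, so the $j$-th integral is at most $Q_j(\mu)$. Since $\lambda^j/j!\le e^\lambda$, the sum is at most $e^\lambda W(\mu)$. Comparison with \eqref{eq:det_lower} gives $e^\lambda/\det S\le W(\mu)$, and the lemma follows from $\lambda\ge k$.
\end{proof}

The second lemma bounds the average of $W$ when $\mu$ is given by the hyperplanes through a point.

\begin{lem}
\label{lem:average}
Let $f\ge0$ be a Borel function on $\Sph\times\R$ with $\iint f\,dt\,d\eta\le1/60$, and let $d\mu_x(u)=f(u,\la x,u\ra)\,d\eta(u)$. Then $\int_\BB W(\mu_x)\,dx\le2$.
\end{lem}

\begin{proof}
Let $u_1,\dots,u_j$ be linearly independent. Integrate first over the orthogonal complement of their span, using Lemma \ref{lem:ball}, and then change variables to $t_i=\la x,u_i\ra$. This gives
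\begin{align*}
|u_1\wedge\dots\wedge u_j|\int_\BB\prod_{i=1}^jf(u_i,\la x,u_i\ra)\,dx\le4^j\prod_{i=1}^j\int_\R f(u_i,t)\,dt.
\end{align*}
Dependent tuples contribute nothing to $Q_j$. Integrating against $\eta^{\otimes j}$, we get $\int_\BB Q_j(\mu_x)\,dx\le15^{-j}$. Since $e^2/15<1/2$, the lemma follows by summing over $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{proof:main}

The lower bound is Proposition \ref{prop:lower}. For the upper bound, write $T=T_{p,q,\eta}(\epsilon)$ and $\Lambda=\Lambda_\epsilon$. Extend $\Psi$ by the identity to all of $\BB$, and let $v(x)=\Psi(x)-x$. Let $J_{x,u}$ be the closed interval with endpoints $\la x,u\ra$ and $\la\Psi(x),u\ra$. Its length is
\begin{align*}
h=h(x,u)=|\la u,v(x)\ra|.
\end{align*}
The mass at $x$ can enter or leave the half-space $\la\cdot,u\ra\le t$ only if $t\in J_{x,u}$. Therefore
\begin{align}
\label{eq:crossing}
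|\V\calP_u(F-F_\Phi)(t)|\le\int_\BB|F(x)|\,\one\{t\in J_{x,u}\}\,dx.
\end{align}

Suppose first that $p=1$ or $q=1$. Then $T=\sup_{|v|\le\epsilon}(\int|\la u,v\ra|\,d\eta)^{1/p}$; to see this, take $S=I$ in the first case and let $S\to0$ in the second. Minkowski's inequality applied to \eqref{eq:crossing} gives $\SV_{p,\eta}(F,F_\Phi)\le T\|F\|_{L^1}\le T\|F\|_{L^q}$.

From now on $p>1$ and $q>1$, so $p'$ and $q'$ are finite. Let $g\ge0$ be a Borel function with $\iint g^{p'}dt\,d\eta=1$, and define
\begin{align*}
a(u)=\int_\R g(u,t)^{p'}dt,\qquad
\gamma(x,u)=\int_{J_{x,u}}g(u,t)\,dt,\qquad
G(x)=\int\gamma(x,u)\,d\eta(u).
\end{align*}
By \eqref{eq:crossing} and duality, $\SV_{p,\eta}(F,F_\Phi)$ is at most the supremum of $\int|F|G$ over such $g$. It therefore suffices to prove
\begin{align}
\label{eq:goal}
\|G\|_{L^{q'}(\BB)}\le C_0T.
\end{align}

\paragraph{Step 1: two bounds on $\gamma$.}
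Let $L=\Lambda(I)$, so that $0<L\le T$. Define
\begin{align*}
N(u,s)=\frac1L\int_\R g(u,t)\,\one\{|t-s|<Lg(u,t)^{p'-1}\}\,dt.
\end{align*}
Then $\int_\R N(u,s)\,ds=2a(u)$. We claim that
\begin{align}
\label{eq:first}
\gamma(x,u)\le L\left(\frac{\rho(h,1)^p}{L^p}+a(u)+N(u,\la x,u\ra)\right).
\end{align}
If $h\le1$, then $\rho(h,1)=h$. On the part of $J_{x,u}$ where $Lg^{p'-1}\le h$, we have $g\le(h/L)^{p-1}$, so this part contributes at most $L(h/L)^p$. On the rest, $|t-\la x,u\ra|\le h<Lg^{p'-1}$, so the rest contributes at most $LN(u,\la x,u\ra)$. If $h>1$, then $\rho(h,1)^p=h$, and the inequalities of H\"older and Young give $\gamma\le h^{1/p}a^{1/p'}\le L(h/L^p+a)$. This proves \eqref{eq:first}.

Next let $\tau=\epsilon\sqrt{2/q'}$. For $z\in\R^d$, define
\begin{align*}
r_z(u)=|\la u,z\ra|+\tau,\qquad
M_z(u,s)=\frac1{r_z(u)}\int_{|t-s|\le r_z(u)}g(u,t)^{p'}dt.
\end{align*}
Then $\int_\R M_z(u,s)\,ds=2a(u)$. Suppose $h\le r_z(u)$, and let $\sigma>0$. With $r=r_z(u)$ and $M=M_z(u,\la x,u\ra)$, we have
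\begin{align*}
\int_{J_{x,u}}g^{p'}dt\le\min\{a,\,rM\}\le\frac r{\max\{r,\sigma\}}\,(a+\sigma M).
\end{align*}
Since $J_{x,u}$ has length at most $r$, H\"older's inequality gives
\begin{align}
\label{eq:second}
\gamma(x,u)\le\rho(r_z(u),\sigma)\,\big(a(u)+\sigma M_z(u,\la x,u\ra)\big)^{1/p'}.
\end{align}

\paragraph{Step 2: the majorant.}
Define
\begin{align*}
d\mu_{x,z}(u)=\frac1{240}(N+M_z)(u,\la x,u\ra)\,d\eta(u),\qquad W(x,z)=W(\mu_{x,z}).
\end{align*}
The function $W(x,z)$ is jointly measurable, and does not depend on the deformation. Lemma \ref{lem:average} shows that
\begin{align}
\label{eq:W}
\int_\BB W(x,z)\,dx\le2\quad\text{for every fixed }z.
\end{align}

\paragraph{Step 3: a pointwise estimate.}
Let $U(x,z)=\{u:h(x,u)\le r_z(u)\le h(x,u)+2\tau\}$. We show that for all $x$ and $z$,
\begin{align}
\label{eq:pointwise}
\int_{U(x,z)}\gamma(x,u)\,d\eta(u)\le6000\,T\,W(x,z)^{1/q'}.
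\end{align}
We may assume $W(x,z)<\infty$. Let $S$ and $k$ be given by Lemma \ref{lem:ellipsoid} for $\mu_{x,z}$, so that
\begin{align}
\label{eq:budget}
\int|Su|\,(N+M_z)(u,\la x,u\ra)\,d\eta(u)\le240.
\end{align}
Since $S$ does not appear in \eqref{eq:pointwise}, it need not be chosen measurably. Split the sphere into $U_1=\{|Su|\ge1/2\}$ and $U_2=\{|Su|<1/2\}$. By the definition of $L$, we have $\int\rho(h,1)^pd\eta\le L^p$. So \eqref{eq:first} and \eqref{eq:budget} give
\begin{align}
\label{eq:U1}
\int_{U_1}\gamma\,d\eta\le L(1+1+480)\le482\,T.
\end{align}

If $k=0$, then $U_2$ is empty, so suppose $k\ge1$. Apply \eqref{eq:second} with $\sigma=|Su|$, then H\"older's inequality and \eqref{eq:budget}, and finally the subadditivity of $\rho$:
\begin{align*}
\int_{U(x,z)\cap U_2}\gamma\,d\eta
\le241\,\big\|\rho(h+2\tau,|Su|)\one_{U_2}\big\|_{L^p(\eta)}
\le241\left(\Lambda(S)+\big\|\rho(2\tau,|Su|)\one_{U_2}\big\|_{L^p(\eta)}\right).
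\end{align*}
Let $V$ be the range of $I-S$, which has dimension $k$. Since $S$ is the identity on $V^\perp$, the projection of each $u\in U_2$ onto $V$ has squared length at least $3/4$. Using the random vector of Lemma \ref{lem:signs} in the definition of $\Lambda(S)$, we get
\begin{align*}
\Lambda(S)^p\ge\frac17\int_{U_2}\rho\left(\frac\epsilon{2\sqrt k},|Su|\right)^pd\eta(u).
\end{align*}
The ratio of $2\tau$ to $\epsilon/(2\sqrt k)$ is $4\sqrt{2k/q'}\le3(1+k/q')\le3e^{k/q'}$. Hence $\|\rho(2\tau,|Su|)\one_{U_2}\|_{L^p(\eta)}\le21e^{k/q'}\Lambda(S)$. By \eqref{eq:T} and Lemma \ref{lem:ellipsoid},
\begin{align*}
\int_{U(x,z)\cap U_2}\gamma\,d\eta\le241\cdot22\,e^{k/q'}\Lambda(S)
\le5302\,T\left(\frac{e^k}{\det S}\right)^{1/q'}\le5302\,T\,W(x,z)^{1/q'}.
\end{align*}
Together with \eqref{eq:U1} and $W\ge1$, this proves \eqref{eq:pointwise}.

\paragraph{Step 4: removing the dependence of $z$ on $x$.}
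The choice $z=v(x)$ would make $U(x,z)$ the whole sphere, but \eqref{eq:W} requires $z$ to be independent of $x$. We therefore choose $z$ at random. Let $\xi$ be a standard Gaussian vector in $\R^d$. Fix $x$, set $y=v(x)$ if $q\le2$ and $y=0$ if $q>2$, and let $z=y+\tau\xi$.

If $|\la u,\xi\ra|\le1$, then $u\in U(x,z)$. Indeed, for $q\le2$ we have $h-\tau\le|\la u,z\ra|\le h+\tau$, and for $q>2$ we have $h\le\epsilon\le\tau\le r_z(u)\le2\tau$. For each $u$ this event has probability greater than $2/3$. By Tonelli's theorem and \eqref{eq:pointwise},
\begin{align*}
G(x)\le9000\,T\;\EE\left[W(x,y+\tau\xi)^{1/q'}\right]=9000\,T\;\EE\left[W(x,\tau\xi)^{1/q'}D\right],
\end{align*}
where $D=\exp(\la\xi,y\ra/\tau-|y|^2/(2\tau^2))$ is the density of the shifted Gaussian measure with respect to the standard one. If $q>2$, then $D=1$. If $q\le2$, then
\begin{align*}
(\EE D^q)^{1/q}=\exp\left(\frac{(q-1)|y|^2}{2\tau^2}\right)\le e^{q/4}\le\sqrt e.
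\end{align*}
In both cases, H\"older's inequality gives
\begin{align*}
G(x)^{q'}\le(9000\sqrt e\,T)^{q'}\,\EE\,W(x,\tau\xi).
\end{align*}
Integrating over $\BB$ and using \eqref{eq:W}, we obtain $\|G\|_{L^{q'}(\BB)}\le18000\sqrt e\,T\le3\cdot10^4\,T$. This is \eqref{eq:goal}, and completes the proof.

\subsection{Proofs of Theorem \ref{thm:radon} and Corollary \ref{cor:linear}}

Write $K=K_{p,q,\eta}$. By Lemma \ref{lem:ball}, $\calP_uF_S$ has integral at least $2/3$ on an interval of length $|Su|$. So $\|\calP_uF_S\|_{L^p}\ge\frac23|Su|^{-1/p'}$, which gives the lower bound in Theorem \ref{thm:radon}.

If $p=1$, then $K=1$ and $\|F\|_{M^1_\eta}=\|F\|_{L^1}\le\|F\|_{L^q}$. If $p>1$ and $q=1$, then $K=\infty$. In the remaining cases, by duality, it suffices to bound the $L^{q'}(\BB)$ norm of $G(x)=\int g(u,\la x,u\ra)\,d\eta(u)$, where $g\ge0$ and $\iint g^{p'}dt\,d\eta=1$. Let $\mu_x$ be as in Lemma \ref{lem:average}, with $f=g^{p'}/60$. For almost every $x$ this measure is finite, and with $S$ from Lemma \ref{lem:ellipsoid},
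\begin{align*}
G(x)\le\left(\int|Su|^{1-p}d\eta\right)^{1/p}\left(60\int|Su|\,d\mu_x\right)^{1/p'}\le60K\,W(\mu_x)^{1/q'}.
\end{align*}
Lemma \ref{lem:average} gives $\|G\|_{L^{q'}(\BB)}\le120K$, which proves Theorem \ref{thm:radon}.

We turn to the corollary. Since $\rho(h,\sigma)\le h\sigma^{-1/p'}$, we have $T_{p,q,\eta}(\epsilon)\le\epsilon K$. Conversely, fix $S$, and let $\epsilon$ be at most its smallest eigenvalue, so that $\rho(h,|Su|)=h|Su|^{-1/p'}$ for $h\le\epsilon$. Taking $v$ along each coordinate axis and using $\sum_i|u_i|\ge1$, we get $d\,\Lambda_\epsilon(S)\ge\epsilon\,\||Su|^{-1/p'}\|_{L^p(\eta)}$. Hence $\sup_\epsilon T_{p,q,\eta}(\epsilon)/\epsilon\ge K/d$. The first claim now follows from Theorem \ref{thm:main}.

For the second claim, put
\begin{align}
\label{eq:exponents}
\beta=p/q',\qquad\alpha=p/q-1=p-1-\beta.
\end{align}
Both are positive, and the condition $q'\le2p'$ says that $\alpha\le\beta$. For $r\le1$, let $S=I-(1-r)u_0u_0^T$. Then $\det S=r$, and $|Su|\le2r$ whenever $|u-u_0|\le r$. So $K^p\ge r^\beta(2r)^{1-p}\eta\{|u-u_0|\le r\}$, and $K<\infty$ implies \eqref{eq:frostman}.

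Conversely, assume \eqref{eq:frostman}. Let $S$ have eigenvalues $s_1\le\dots\le s_d$, and let $e_1$ be a unit eigenvector for $s_1$. Every unit vector $u$ with $|Su|\le t$ lies within $2t/s_2$ of $e_1$ or $-e_1$. Therefore
\begin{align*}
\int|Su|^{1-p}d\eta=(p-1)\int_{s_1}^\infty t^{-p}\,\eta\{|Su|\le t\}\,dt\le C's_1^{-\beta}s_2^{-\alpha}\le C'(\det S)^{-\beta},
\end{align*}
with $C'$ independent of $S$. Hence $K<\infty$.

\subsection{Proof of Theorem \ref{thm:rotation}}

Here $R=\pi^{-1/2}$. The rotation $O$ by the angle $\delta$ moves each point of $\BB$ by at most $R\delta\le\delta$, so the upper bound follows from Theorem \ref{thm:main}.

For the lower bound, fix $S\in\calS$ and a point $x_0$ with $|x_0|=R/2$. Let $F$ be the uniform probability density on $x_0+\frac12S\BB\subset\BB$, so that $\|F\|_{L^q}\le4(\det S)^{-1/q'}$. The rotation moves the mean of $F$ by $v=Ox_0-x_0$, and $|v|=R\sin(\delta/2)\ge\delta/4$. The function $\V\calP_u(F-F_\delta)$ has integral $\la u,v\ra$, and vanishes outside an interval of length $R|Su|+2R\delta\le2\max\{|Su|,\delta\}$. By H\"older's inequality,
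\begin{align*}
\|\V\calP_u(F-F_\delta)\|_{L^p}\ge\frac{|\la u,v\ra|}{2\delta}\,\rho(\delta,|Su|).
\end{align*}
Two perpendicular choices of $x_0$ give perpendicular vectors $v_1$ and $v_2$, and $|\la u,v_1\ra|+|\la u,v_2\ra|\ge\delta/4$ for every $u$. So for one of the two choices,
\begin{align*}
\SV_{p,\eta}(F,F_\delta)\ge\frac1{16}\|\rho(\delta,|Su|)\|_{L^p(\eta)}\ge\frac1{16}\Lambda_\delta(S).
\end{align*}
Dividing by $\|F\|_{L^q}$ and taking the supremum over $S$ completes the proof.

\section{Proofs from Section \ref{sec:slices}}
\label{sec:proofs_slices}

By Theorem \ref{thm:main}, it suffices to estimate $T=T_{p,q,\eta}(\epsilon)$. In this section, $C$ denotes constants depending only on $p$ and $q$. We keep the notation \eqref{eq:exponents}, where now $\beta>0$ and $\alpha\ge0$, and we set
\begin{align*}
\nu=\min\{1/p,1/q'\},\qquad b=p\nu=\min\{1,\beta\}.
\end{align*}
Note that $1-\alpha/p=1/p+1/q'$.

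\subsection{Proof of Theorem \ref{thm:slices}(a)}

We use three ellipsoids: the whole ball, a thin disc, and a small ball.

First let $S=I$, so that $\rho(h,|Su|)=h$ for $h\le\epsilon$. The support of $\eta$ spans a subspace of dimension at most $\min\{d,m\}$. Lemma \ref{lem:signs}, applied to this subspace, gives
\begin{align}
\label{eq:low1}
T\ge\frac{\epsilon}{14\sqrt{\min\{d,m\}}}.
\end{align}

Next let $S=I-(1-\epsilon)u_0u_0^T$ and $v=\epsilon u_0$. If $|u-u_0|\le\epsilon$, then $|Su|\le2\epsilon$ and $|\la u,v\ra|\ge\epsilon/2$. Hence
\begin{align}
\label{eq:low2}
T\ge\frac14\,\epsilon^{1/p+1/q'}\,\eta\{u:|u-u_0|\le\epsilon\}^{1/p}.
\end{align}
For finite $m$, choosing $u_0$ to be the heaviest atom gives $T\ge\frac14\epsilon^{1/p+1/q'}m^{-1/p}$. For any $\eta$, averaging over $u_0$ shows that some cap in \eqref{eq:low2} has measure at least $c_d\epsilon^{d-1}$, where $c_d>0$ depends only on $d$.

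Finally let $S=\epsilon I$. Lemma \ref{lem:signs} with $V=\R^d$ gives $T\ge\epsilon^{1/p+d/q'}/(14\sqrt d)$. Combining the last two observations,
\begin{align}
\label{eq:low3}
T\ge c_d'\,\epsilon^{1/p+1/q'+(d-1)\nu},
\end{align}
where $c_d'>0$ depends only on $d$.

If $(d-1)\nu<2$, then $d$ is bounded in terms of $p$ and $q$, so \eqref{eq:low3} accounts for the last term of $\Theta_{d,m}$. If $(d-1)\nu\ge2$, then that term is at most $\epsilon\,2^{-(d-1)\nu/2}\le C\epsilon/\sqrt d$, and \eqref{eq:low1} accounts for it. This proves (a).

\subsection{Proof of Theorem \ref{thm:slices}(b)}

Let $m$ be finite, and put $\delta=(4m)^{-1/(d-1)}$. We first choose the directions.

\begin{lem}
\label{lem:design}
Let $r=\max\{p,2\}$. There are $m$ points of $\Sph$ at mutual distances at least $\delta$ whose uniform probability measure $\eta$ satisfies
\begin{align}
\label{eq:moment}
\sup_{|v|=1}\|\la u,v\ra\|_{L^p(\eta)}\le C\left(m^{-1/r}+d^{-1/2}\right).
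\end{align}
\end{lem}

\begin{proof}
Let $n=2m$, let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\R^d$, and let $u_i=\xi_i/|\xi_i|$. For $r\ge2$, the Chevet--Gordon inequality \cite{gordon} states that
\begin{align*}
\EE\sup_{|v|=1}\Big(\sum_{i=1}^n|\la\xi_i,v\ra|^r\Big)^{1/r}\le\EE|\xi_1|+\EE\Big(\sum_{i=1}^n|\zeta_i|^r\Big)^{1/r},
\end{align*}
where the $\zeta_i$ are independent standard normal variables. The right side is at most $\sqrt d+Cn^{1/r}$. The lengths $|\xi_i|$ are independent of the $u_i$, and have mean at least $\sqrt d/2$. By Jensen's inequality, conditionally on the $u_i$, the variable $Y=\sup_{|v|=1}(\sum_i|\la u_i,v\ra|^r)^{1/r}$ satisfies $\EE Y\le C(1+n^{1/r}d^{-1/2})$.

A cap $\{|u-u_0|<\delta\}$ has uniform measure at most $\delta^{d-1}/2$. Indeed, the sine of its angular radius is at most $\delta$, and
\begin{align*}
\int_0^\delta\frac{y^{d-2}}{\sqrt{1-y^2}}\,dy\le\delta^{d-1}\int_0^1\frac{y^{d-2}}{\sqrt{1-y^2}}\,dy,
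\end{align*}
where the last integral corresponds to a hemisphere. Call $i$ \emph{bad} if $|u_i-u_j|<\delta$ for some $j\ne i$. Each index is bad with probability at most $1/4$.

By Markov's inequality, more than $m$ indices are bad with probability at most $1/2$, and $Y>3\EE Y$ with probability at most $1/3$. Choose an outcome in which neither happens, and keep $m$ points that are not bad. The left side of \eqref{eq:moment} is then at most $m^{-1/r}Y$.
\end{proof}

Next we count separated directions inside an ellipsoid.

\begin{lem}
\label{lem:packing}
Let $\eta$ be the uniform probability measure on $m$ points of $\Sph$ at mutual distances at least $\delta$. If $S\in\calS$ has eigenvalues $s_1\le\dots\le s_d$, then for all $t>0$,
\begin{align*}
(s_2\cdots s_d)^\beta\,\eta\{|Su|\le t\}\le\frac{24}m+96\,(24t^b)^{d-1}.
\end{align*}
\end{lem}

\begin{proof}
Let $n$ be the number of the points that satisfy $|Su|\le t$. We may assume $n\ge1$, so that $t\ge s_1$. Work in an eigenbasis of $S$, and let $\ell_i=\min\{1,t/s_i\}$; then $1=\ell_1\ge\dots\ge\ell_d$. Each of the $n$ points satisfies $\sum_iu_i^2/\ell_i^2\le|u|^2+|Su|^2/t^2\le2$. Their multiples $(1+j\delta)u$, for integers $0\le j\le1/\delta$, form a $\delta$-separated set of at least $n/\delta$ points in the ellipsoid with semi-axes $3\ell_i$.

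Let $k\ge1$ be the number of indices with $\ell_i\ge\delta/12$. The last $d-k$ coordinates of a point in this ellipsoid form a vector of length at most $\delta/4$. So the projections of our points onto the first $k$ coordinates are $\delta/2$-separated. The open balls of radius $\delta/4$ in $\R^k$ around these projections are disjoint, and lie in the ellipsoid with semi-axes $6\ell_1,\dots,6\ell_k$. Comparing volumes gives $n/\delta\le\prod_{i=1}^k(24\ell_i/\delta)$, that is,
\begin{align*}
n\le24\prod_{i=2}^k\frac{24\ell_i}\delta.
\end{align*}
Since $b\le1$ and $b\le\beta$, we have $s_i^\beta\ell_i\le s_i^\beta(t/s_i)^b\le t^b$. Hence
\begin{align*}
(s_2\cdots s_d)^\beta n\le24\left(\frac{24t^b}\delta\right)^{k-1}\le24+24\left(\frac{24t^b}\delta\right)^{d-1}.
\end{align*}
Divide by $m$, and use $\delta^{d-1}=1/(4m)$.
\end{proof}

Let $\eta=\eta_m$ be the measure from Lemma \ref{lem:design}. Choose $\theta\in(0,1/4)$, depending only on $p$ and $q$, such that $24(4\theta)^{b/2}\le1/2$. Fix $S\in\calS$ and $|v|\le\epsilon$, and write $h=|\la u,v\ra|$. We bound $(\det S)^{1/q'}\|\rho(h,|Su|)\|_{L^p(\eta)}$ by splitting the sphere in two.

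On the set $\{|Su|\ge\theta\}$ we have $\rho(h,|Su|)\le h/\theta$. By \eqref{eq:moment}, this set contributes at most
\begin{align}
\label{eq:far}
C\epsilon\left(m^{-1/2}+m^{-1/p}+d^{-1/2}\right)\le C\,\Theta_{d,m}(\epsilon),
\end{align}
where we used $\epsilon\le\epsilon^{1/p+1/q'}$. This is the only use of \eqref{eq:moment}, which holds trivially if constants may depend on $d$. This justifies Remark \ref{rmk:separated}.

For the set $\{|Su|<\theta\}$, let $\tilde S$ be obtained from $S$ by raising every eigenvalue below $\theta\epsilon$ to $\theta\epsilon$. Then $\det S\le\det\tilde S$ and $|\tilde Su|\le|Su|+\theta\epsilon$. On this set, therefore, $|\tilde Su|\le2\theta$ and
\begin{align*}
\rho(h,|Su|)\le\epsilon\max\{\epsilon,|Su|\}^{-1/p'}\le2\epsilon|\tilde Su|^{-1/p'}.
\end{align*}
So the set contributes at most $2\epsilon Z^{1/p}$, where
\begin{align*}
Z=(\det\tilde S)^\beta\int_{|\tilde Su|\le2\theta}|\tilde Su|^{1-p}\,d\eta(u).
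\end{align*}
Let $s\ge\theta\epsilon$ be the smallest eigenvalue of $\tilde S$. We may assume $s\le2\theta$, since otherwise $Z=0$. For $0<y\le2\theta$ we have $y^{1-p}\le C\int_y^{4\theta}t^{-p}dt$. By Tonelli's theorem and Lemma \ref{lem:packing},
\begin{align*}
Z\le Cs^\beta\int_s^{4\theta}t^{-p}\left(\frac1m+(24t^b)^{d-1}\right)dt
\le C\sup_{\theta\epsilon\le t\le4\theta}t^{-\alpha}\left(\frac1m+(24t^b)^{d-1}\right).
\end{align*}
The second inequality uses $t^{-p}=t^{-\alpha}t^{-1-\beta}$ and $s^\beta\int_s^\infty t^{-1-\beta}dt=1/\beta$.

If $(d-1)b\ge2\alpha$, then for $t\le4\theta$,
\begin{align*}
t^{-\alpha}(24t^b)^{d-1}\le(24t^{b/2})^{d-1}\le2^{1-d}\le Cd^{-p/2}.
\end{align*}
Otherwise $d$ is bounded in terms of $p$ and $q$, and for $\theta\epsilon\le t\le4\theta$ the same quantity is at most $C(1+\epsilon^{(d-1)b-\alpha})$. In both cases,
\begin{align*}
Z\le C\left(d^{-p/2}+\frac{\epsilon^{-\alpha}}m+\epsilon^{(d-1)b-\alpha}\right),
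\end{align*}
and hence $\epsilon Z^{1/p}\le C\,\Theta_{d,m}(\epsilon)$. Together with \eqref{eq:far}, this proves (b) for finite $m$.

The uniform measure $\eta_\infty$ is the average of all rotations of $\eta_m$. Each of these has the same modulus as $\eta_m$, and $\SV_{p,\eta}^p$ is linear in $\eta$. Therefore $\omega_{p,q,\eta_\infty}\le\omega_{p,q,\eta_m}$ for every $m$. Letting $m\to\infty$ completes the proof.

\subsection{Proof of Corollary \ref{cor:number}}

By \eqref{eq:known}, $\omega_{p,q,\eta}(\epsilon)\le\epsilon^{1/p}$, so only $\epsilon\le1/2$ matters for a linear bound. By Theorem \ref{thm:slices} with $m=\infty$, some $\eta$ admits one if and only if $1/p+1/q'+(d-1)\nu\ge1$. This is the pair of inequalities $d/p+1/q'\ge1$ and $1/p+d/q'\ge1$, which is \eqref{eq:range}. When they hold, $\Theta_{d,m}(\epsilon)=O(\epsilon)$ if and only if $\epsilon^{-\alpha}/m=O(1)$. Since $-\alpha=1-p/q$, the corollary follows.

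\section{Conclusion}
\label{sec:conclusion}

For finite $p$ and $L^q$ functions on a ball, the worst-case effect of a deformation on a sliced Volterra distance is given, up to a universal constant, by the finite-dimensional quantity \eqref{eq:T}. As with Wasserstein distances, translations are essentially the worst deformations. Here, however, the shape of the function matters, and the slicing measure determines which ellipsoid is worst. For $1<q<p$, $d\ge2$ and $\epsilon\to0$, the rate obtained by interpolating \eqref{eq:known} is sharp for any fixed number of slices. It improves as the number of slices grows, at the rate \eqref{eq:theta} and no faster.

Several questions remain. We do not know the best value of $C_0$, or the exact extremizers. The proof uses the same exponent for the Volterra norm and for the average over directions, and we have not treated mixed exponents. Finally, the argument relies on slicing by hyperplanes. It would be interesting to know whether a comparably simple family of examples governs other metrics built from filters, such as the scale-space metrics of \cite{leeb2026}.

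\end{document}
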